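# Sparse Linear Regression on Random Supports by a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression, one observes $y = Xw^* + \xi$ for a known $X \in \mathbb{R}^{N\times d}$ and an unknown $k$-sparse $w^*$, and seeks to estimate $Xw^*$. Building on work of Chandrasekaran, Meka, and Stavropoulos, Feng showed that for all but a $\delta$ fraction of supports, prediction error $\varepsilon$ is attainable in polynomial time from $\mathrm{poly}(k,\log d,1/\varepsilon,1/\delta)$ samples, however ill-conditioned $X$ is. That proof builds an invertible preconditioner column by column and then invokes a separate regression theorem.

We give a short, self-contained proof that needs neither step. The algorithm projects out one random set of $O(k^2/\delta)$ columns and runs the Lasso on the normalized residuals. The supports on which a given column causes a failure form an intersecting family, and so they are rare. The argument keeps the same running time, requires no assumption on $X$, and saves a factor of $k$ in the $\delta$-dependent term of the error.

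## 1 Introduction

An instance of sparse linear regression consists of a design matrix $X \in \mathbb{R}^{N\times d}$ and labels

$$y = Xw^* + \xi,$$

where $w^*$ has at most $k$ nonzero entries and $\xi$ is noise. An estimate $\widehat w$ is judged by its prediction error $\frac1N\|X(w^*-\widehat w)\|_2^2$. Trying all supports is statistically optimal but takes time about $d^k$. The Lasso [Tib96] is efficient, but its guarantees require either a well-conditioned design [BRT09] or a bound on $\|w^*\|_1$.

Chandrasekaran, Meka, and Stavropoulos [CMS26] showed that ill-conditioning is largely harmless when the support of $w^*$ is uniformly random. They introduced *good preconditioners*: changes of basis after which, for most supports, the coefficients are bounded outside a small known set. Their error depends doubly logarithmically on the sparse condition number

$$\kappa_k(X) := \sup\left\{\sqrt N\,\|w\|_2/\|Xw\|_2 \;:\; w \neq 0,\ \|w\|_0\le k\right\}.$$

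Feng [Fen26] removed this dependence by constructing a better preconditioner. Suppose that $\kappa_k(X)<\infty$, that $Xw^*$ and the columns of $X$ have norm at most $\sqrt N$, and that the noise is $\sigma$-sub-gaussian. Theorem 1.1 of [Fen26] gives error

$$\frac{C\sigma k}{\sqrt N}\left(\frac{k}{\sqrt\delta}+\sqrt{\log(d/\gamma)}\right) \tag{1}$$

on a $1-\delta$ fraction of supports, with probability $0.9$ over the algorithm and $1-\gamma$ over the noise. The algorithm performs $O(Ndk^2/\delta)$ arithmetic operations and then solves a convex program.

### 1.1 Our results

We prove Feng's theorem directly, in the following stronger form.

**Theorem 1.1.** *Let $X\in\mathbb{R}^{N\times d}$ be arbitrary, let $2\le k\le d$, and let $\delta,\gamma\in(0,1/2)$. With probability at least $0.9$ over the sample drawn by Algorithm 1, some family $\mathcal G\subseteq\binom{[d]}{k}$ with $|\mathcal G|\ge(1-\delta)\binom dk$ has the following property.*

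*Let $w^*$ be any vector supported on a member of $\mathcal G$ with $\|Xw^*\|_2\le\sqrt N$. Let $y=Xw^*+\xi$, where $\xi$ is mean-zero, $\sigma$-sub-gaussian, and independent of $X$ and of the sample. Then, with probability at least $1-\gamma$ over $\xi$, the output $\widehat w$ satisfies*

$$\frac1N\|X(w^*-\widehat w)\|_2^2\le\frac{24\,\sigma k}{\sqrt N}\left(\frac1{\sqrt\delta}+\sqrt{\log(d/\gamma)}\right). \tag{2}$$

*Preprocessing $X$ takes $O(Ndk^2/\delta)$ real-arithmetic operations, and the regression step is a convex program solvable in polynomial time.*

The bound (2) implies (1). It gives error $\varepsilon$ from

$$N = O\left(\frac{\sigma^2k^2}{\varepsilon^2}\left(\frac1\delta+\log(d/\gamma)\right)\right)$$

samples, whereas (1) leads to $k^2/\delta$ in place of $1/\delta$.

### 1.2 Intuition behind Theorem 1.1

Prediction error depends only on the vector $Xw^*\in\mathbb{R}^N$. It therefore suffices to find a convex set $K\subseteq\mathbb{R}^N$ that contains $Xw^*$ and has small correlation with the noise, and to output the point of $K$ nearest to $y$.

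Let $V$ be the span of a random set $I$ of columns, and let $S$ be the support. Each summand $w_j^*X^{(j)}$ of $Xw^*$ lies within distance $\sqrt N$ of the span of the other columns in $S$. Since $I$ is much larger than $S$, we expect the summand to lie within $\sqrt N$ of $V$ as well. In that case $Xw^*$ is a vector in $V$ plus $k$ short residuals, and we can take $K$ to be a ball in $V$ plus an $\ell_1$-ball over the residual directions.

To justify this expectation, fix the pool $I\cup S$ and a column $j$ in it. A failure at $j$ means that the $k-1$ columns of $S\setminus\{j\}$ approximate $X^{(j)}$ strictly better than all the remaining columns of the pool together. Two disjoint sets cannot both do this, since each would beat the other.

**Comparison with [Fen26].** Feng samples $\Theta(k/\delta)$ subspaces and selects the nearest one for each column. The residuals are assembled into a change of basis, which is shown to be invertible with a structured inverse, and the regression theorem of [CMS26] is then applied. We use one subspace for all columns and never change basis. Zero residuals thus cause no trouble, so the hypothesis $\kappa_k(X)<\infty$ disappears. Moreover, all residuals are orthogonal to $V$. This reduces regression to an ordinary Lasso and accounts for the saved factor of $k$.

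We take from [Fen26] the idea of comparing a column's distance to sampled columns with its distance to the rest of the support, together with the distance inequality (5). Our intersecting-family argument takes the place of the exchangeability argument there.

**Other earlier work.** Combining a small set of randomly sampled coordinates with an $\ell_1$ constraint on the others is due to [CMS26]. Ghorbani and Yilmaz [GY15] project out a subspace and renormalize the columns, using the span of cluster centroids in a clustered design. Section 4 is the standard slow-rate analysis of constrained least squares, and a similar split of the noise into a low-rank part and an $\ell_1$ part appears in [KKMR24]. Conditioning on the pool is in the spirit of the sampling lemma of Gärtner and Welzl [GW01]. The bound we prove on intersecting families is an easy weak form of the Erdős–Ko–Rado theorem [EKR61], obtained by averaging as in [Kat72].

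## 2 Preliminaries

**Notations.** We write $X^{(j)}$ for column $j$ of $X$, and $X_T$ for the columns indexed by $T\subseteq[d]$. Logarithms are natural. Define

$$\Delta_j(T):=\operatorname{dist}\big(X^{(j)},\operatorname{colspan}(X_T)\big).$$

Enlarging $T$ cannot increase $\Delta_j(T)$.

A random vector $\xi$ is $\sigma$-sub-gaussian if $\Pr[|\langle u,\xi\rangle|>t]\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $u$ and all $t\ge0$. By a union bound, for any $M$ fixed vectors $u_1,\dots,u_M$ of norm at most $1$,

$$\max_{i}|\langle u_i,\xi\rangle|\le\sigma\sqrt{2\log(4M/\gamma)}\qquad\text{with probability at least }1-\gamma/2. \tag{3}$$

We also use the usual net of the sphere.

**Fact 2.1.** *A nonzero subspace $V$ of dimension at most $m$ contains a set $\mathcal N$ of at most $5^m$ unit vectors such that $\|x\|_2\le2\max_{u\in\mathcal N}\langle u,x\rangle$ for all $x\in V$.*

*Proof.* Take a maximal $\frac12$-separated set of unit vectors in $V$. The open balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac54$, so there are at most $5^m$ of them. For $x\ne0$, maximality gives some $u\in\mathcal N$ within $\frac12$ of $x/\|x\|_2$, and then $\langle u,x\rangle\ge\|x\|_2/2$. □

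## 3 The single-projection construction

> **Algorithm 1** ProjectAndRegress$(X,y,k,\delta)$
>
> 1. Let $q=\lceil10k/\delta\rceil$ and $m=\min\{d,kq\}$. Draw a uniformly random $m$-subset $I\subseteq[d]$.
> 2. Let $P$ be the orthogonal projection onto $V=\operatorname{colspan}(X_I)$. For $j\in[d]$, let $z_j$ be $X^{(j)}-PX^{(j)}$ scaled to unit length, or $0$ if this residual vanishes.
> 3. Find the point $\widehat v$ nearest to $y$ in
> $$K=\Big\{u+\sum_{j\in[d]}a_jz_j\;:\;u\in V,\ \|u\|_2\le\sqrt N,\ \|a\|_1\le k\sqrt N\Big\},$$
> and return any $\widehat w$ with $X\widehat w=\widehat v$.

The set $K$ is a compact, convex, symmetric subset of $\operatorname{colspan}(X)$, so Step 3 is well defined.

### 3.1 Most signals lie in $K$

Adapting a term from [Fen26], we call $S\in\binom{[d]}k$ *covered* if

$$\Delta_j(I)\le\Delta_j(S\setminus\{j\})\qquad\text{for all }j\in S. \tag{4}$$

**Lemma 3.1.** *With probability at least $0.9$ over $I$, at least a $1-\delta$ fraction of supports are covered.*

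*Proof.* If $m=d$, then $\Delta_j(I)=0$ for all $j$ and every support is covered. So assume $m=kq$. Draw a uniform support $S$ independently of $I$, and condition on the pool $\Omega=I\cup S$. By symmetry, $S$ is now a uniform $k$-subset of $\Omega$. For $j\in\Omega$, put $\Omega_j=\Omega\setminus\{j\}$ and

$$\mathcal F_j=\Big\{T\in\tbinom{\Omega_j}{k-1}\;:\;\Delta_j(T)<\Delta_j(\Omega_j\setminus T)\Big\}.$$

Since $\Omega\setminus S\subseteq I$, a violation of (4) at $j$ implies $S\setminus\{j\}\in\mathcal F_j$.

No two members $T,T'$ of $\mathcal F_j$ are disjoint. Otherwise

$$\Delta_j(T)<\Delta_j(\Omega_j\setminus T)\le\Delta_j(T'),$$

and likewise $\Delta_j(T')<\Delta_j(T)$. As $|\Omega_j|\ge q(k-1)$, we can cut $q$ disjoint blocks of size $k-1$ from a random ordering of $\Omega_j$. Each block is uniformly distributed, and at most one lies in $\mathcal F_j$. Hence $\mathcal F_j$ contains at most a $1/q$ fraction of $\binom{\Omega_j}{k-1}$, and

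$$\Pr[S\text{ is not covered}\mid\Omega]\le\sum_{j\in\Omega}\Pr[j\in S\mid\Omega]\cdot\frac1q=\frac kq\le\frac\delta{10}.$$

The expected fraction of uncovered supports is therefore at most $\delta/10$, and Markov's inequality completes the proof. □

**Lemma 3.2.** *If $w$ is supported on a covered set $S$ and $\|Xw\|_2\le\sqrt N$, then $Xw\in K$.*

*Proof.* Since $X^{(j)}=PX^{(j)}+\Delta_j(I)z_j$, we have

$$Xw=PXw+\sum_{j\in S}w_j\Delta_j(I)\,z_j,\qquad\|PXw\|_2\le\sqrt N.$$

For $j\in S$, the vector $w_jX^{(j)}-Xw$ lies in $\operatorname{colspan}(X_{S\setminus\{j\}})$. Together with (4), this gives

$$|w_j|\,\Delta_j(I)\le|w_j|\,\Delta_j(S\setminus\{j\})\le\|Xw\|_2\le\sqrt N. \tag{5}$$

So the $k$ coefficients of the $z_j$ have $\ell_1$-norm at most $k\sqrt N$. □

### 3.2 Implementation and arithmetic complexity

Gram–Schmidt finds an orthonormal basis of $V$ in $O(Nm^2)$ operations, after which each $z_j$ costs $O(Nm)$. Since $m\le d$ and $m\le11k^2/\delta$, Steps 1 and 2 take $O(Ndk^2/\delta)$ operations.

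Every $z_j$ is orthogonal to $V$, so the convex program in Step 3 separates. The optimal $u$ is $Py$, scaled down to length $\sqrt N$ if it is longer. The optimal $a$ solves the constrained Lasso

$$\min_{\|a\|_1\le k\sqrt N}\Big\|y-Py-\sum_ja_jz_j\Big\|_2^2.$$

As in [Fen26], polynomial time refers to solving the program to accuracy $\eta$ in the real-arithmetic model. The feasible region is an $\ell_1$-ball, so in $\mathrm{poly}(N,d,\log(1/\eta))$ operations the ellipsoid method finds a feasible point whose excess objective is at most an $\eta$ fraction of the objective's range [Bub15, Section 2.2]. That range is at most $(\|y\|_2+k\sqrt N)^2$, regardless of the conditioning of $X$. Finally, $\widehat w$ is obtained by solving a linear system.

## 4 Regression over $K$

*Proof of Theorem 1.1.* Let $\mathcal G$ be the family of covered supports. Lemma 3.1 gives its size, and Section 3.2 gives the running time. Fix $I$, and let $w^*$ be as in the theorem. By Lemma 3.2, $v^*:=Xw^*$ lies in $K$.

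Since $\widehat v$ is the point of the convex set $K$ nearest to $y$, we have $\langle y-\widehat v,\,v^*-\widehat v\rangle\le0$. Substituting $y=v^*+\xi$ and using the symmetry of $K$,

$$\|\widehat v-v^*\|_2^2\le\langle\xi,\widehat v-v^*\rangle\le2\max_{v\in K}\langle\xi,v\rangle=2\sqrt N\Big(\|P\xi\|_2+k\max_j|\langle z_j,\xi\rangle|\Big). \tag{6}$$

Apply (3) to the net of Fact 2.1 (if $V\neq\{0\}$), and again to $z_1,\dots,z_d$. With probability at least $1-\gamma$,

$$\|P\xi\|_2\le2\sigma\sqrt{2m\log5+2\log(4/\gamma)}\qquad\text{and}\qquad\max_j|\langle z_j,\xi\rangle|\le\sigma\sqrt{2\log(4d/\gamma)}.$$

Now $m\le11k^2/\delta$, $k\ge2$, and $\log(4d/\gamma)\le2\log(d/\gamma)$. The expression in parentheses in (6) is thus at most $12\sigma k/\sqrt\delta+4\sigma k\sqrt{\log(d/\gamma)}$. Dividing (6) by $N$ gives (2). □

## 5 Conclusions

For an arbitrary design matrix, projecting out $O(k^2/\delta)$ random columns and renormalizing is enough for the Lasso to predict well on a $1-\delta$ fraction of supports. This recovers and strengthens the regression theorem of [Fen26] without passing through good preconditioners. The probabilistic step uses only one property of the design: adding columns to a span cannot increase the distance to it.
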